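# Iterated nonlinear singular spectrum analysis with application to optimal denoising of compressible time series

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonlinear singular spectrum analysis (SSA) removes noise from a time series by smoothing its lagged windows. It was designed for nearly periodic signals, but the principle makes sense for any signal that repeats parts of itself. This paper determines how accurately such signals can be reconstructed by efficient methods. An iterated nonlinear SSA with doubly stochastic weights and decreasing window lengths is developed. It runs in polynomial time and needs only the variance σ² of the Gaussian noise. For every series of length n with z Lempel–Ziv phrases, its mean squared error is at most σ²√(z/n) up to logarithmic factors, and the bound is stable under approximation. Exhaustive search attains σ²z/n up to a logarithm. Nevertheless, the square root is shown to be optimal among polynomial-time methods. This holds for z ≥ √n under the planted clique conjecture, and for every power z = n^α under its hypergraph version. The same estimator recovers a stationary signal at all noise levels exactly when the signal has zero entropy.

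**Keywords** Singular spectrum analysis · Universal denoising · Lempel–Ziv complexity · Doubly stochastic kernel · Planted clique · Entropy

## 1 Introduction

Many time series consist of noise added to a signal that keeps returning to its earlier patterns. A standard tool for extracting such a signal is *singular spectrum analysis* (SSA, e.g. Vautard et al. 1992; Golyandina et al. 2001). It treats the lagged windows of the series as points in a *phase space* and projects them onto their leading principal components.

This projection is useful when the windows lie near a low-dimensional subspace. Nonlinear versions replace the subspace by a curve fitted with a neural network (Hsieh and Hamilton 2003) or by a ridge of a kernel density (Pulkkinen 2016). The latter paper recovers a quasiperiodic pattern from an atmospheric series, but gives no error bound. It closes by asking whether, for noisy and sparse data, the gain from a nonlinear method is worth its computational cost. We study the general form of this question. Which signals can be reconstructed from their own repetitions, how accurately, and how much accuracy is lost by insisting on polynomial time?

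Earlier theory gives partial answers. Lalley and Nobel (2006) prove that averaging over similar windows is consistent for expansive dynamical systems with small bounded noise. Universal denoisers (Weissman et al. 2005; Sivaramakrishnan and Weissman 2008) apply to arbitrary sequences, but their guarantees concern windows of at most logarithmic length. Denoising by compression (Natarajan 1995; Donoho 2002) can exploit repetitions of any length, but in its ideal form it requires a search over all short descriptions.

Our main result is a *square-root law*. Let $z(\boldsymbol u)$ be the number of Lempel–Ziv phrases of a series $\boldsymbol u\in\mathbb R^n$, and let $H=z(\boldsymbol u)\log n/n\le 1$. For an arbitrary signal $\boldsymbol s$ in Gaussian noise of variance $\sigma^2$, we construct a polynomial-time estimator with

$$\frac1n\,\mathbb E\|\hat{\boldsymbol s}-\boldsymbol s\|^2\le \Big(2+\log\frac1H\Big)^{K}\Big(\frac1n\|\boldsymbol s-\boldsymbol u\|^2+\sigma^2\sqrt H\Big)$$

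simultaneously for all such $\boldsymbol u$. Here $K$ is an absolute constant. No stationarity, smoothness or dynamical model is assumed. One pass of the method gives the exponent $1/3$ in place of $1/2$, and further passes give $3/7$, $7/15$ and so on.

With unlimited computation, $\sqrt H$ can be replaced by $H$. We prove, however, that any polynomial improvement of the square root in polynomial time would detect planted cliques below the conjectured threshold. Under the corresponding conjectures, nonlinear SSA therefore attains the best exponent available to any efficient method. We know of no earlier determination of this exponent.

Section 2 recalls SSA and fixes the notation. The estimator and its error bounds are given in Sect. 3, and optimality is treated in Sect. 4. Section 5 contains applications, the computational cost and a comparison with related work. Section 6 concludes. The two longest proofs are given in the Appendix.

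## 2 The linear SSA

Throughout, $n\ge3$, time indices are taken modulo $n$, and logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The letter $K$ denotes absolute constants whose value may change.

For a window length $1\le L\le n$, define $S_a:\mathbb R^n\to\mathbb R^L$ by

$$S_a\boldsymbol x=(x_a,x_{a+1},\dots,x_{a+L-1})^T,\qquad a=1,\dots,n.$$

These windows are the rows of the cyclic *trajectory matrix*. Each index lies in $L$ windows, so $\sum_a S_a^TS_a=LI$.

The linear SSA replaces each row by its projection $\tilde{\boldsymbol y}_a$ onto a principal subspace. It then forms the *diagonal average*

$$\frac1L\sum_{a=1}^nS_a^T\tilde{\boldsymbol y}_a. \tag{1}$$

In the method of Pulkkinen (2016), $\tilde{\boldsymbol y}_a$ is instead a ridge point. By Theorem 3.1 of that paper, it lies on a local principal hyperplane through a kernel-weighted mean of the rows. We keep the weighted mean and formula (1), omit the hyperplane, and choose the weights differently.

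## 3 Iterated nonlinear SSA

This section introduces the complexity measures, the estimator and its error bounds. The motivation is a conflict in the choice of $L$. Long windows can be compared accurately but recur rarely, whereas short windows recur often but their distances are hidden by noise. We therefore use a pass with long windows to reduce the noise just enough that shorter windows can be compared in the next pass.

### 3.1 Statistical model and complexity definitions

We observe

$$\boldsymbol x=\boldsymbol s+\sigma\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N_n(\boldsymbol 0,I), \tag{2}$$

where $\boldsymbol s\in\mathbb R^n$ is unknown and $\sigma>0$ is known. The *risk* of an estimator $\hat{\boldsymbol s}$ is $n^{-1}\mathbb E\|\hat{\boldsymbol s}-\boldsymbol s\|^2$. A *stretch* of a series is a run of consecutive entries that does not wrap around.

**Definition 3.1** A *parsing* of $\boldsymbol u\in\mathbb R^n$ cuts it into consecutive phrases. Each phrase is either a single real number or a copy of a stretch that begins earlier and may overlap the phrase. The least number of phrases is denoted by $z(\boldsymbol u)$ (cf. Ziv and Lempel 1977). The number of distinct stretches of length $L$ is denoted by $p_{\boldsymbol u}(L)$.

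The next notion plays the role that low-rank approximation plays in the linear SSA. For a given $L$, we divide $\{1,\dots,n\}$ into the *bins* $\{1,\dots,L\},\{L+1,\dots,2L\},\dots$, the last of which may be shorter.

**Definition 3.2** An *$L$-grouping* is a partition $\mathcal G$ of $\{1,\dots,n\}$ in which no class contains two indices from the same bin. Its *distortion* on $\boldsymbol f\in\mathbb R^n$ is

$$\mathcal E(\mathcal G;\boldsymbol f)=\frac1L\sum_{G\in\mathcal G}\sum_{a\in G}\Big\|S_a\boldsymbol f-\frac1{|G|}\sum_{b\in G}S_b\boldsymbol f\Big\|^2 .$$

For $\lambda>0$, let $\Psi_L(\lambda)$ be the minimum of $\mathcal E(\mathcal G;\boldsymbol s)+\lambda|\mathcal G|$ over all $L$-groupings.

The square root of $\mathcal E(\mathcal G;\cdot)$ is a seminorm, and $\mathcal E(\mathcal G;\boldsymbol f)\le\|\boldsymbol f\|^2$. The two definitions are linked by a leftmost-occurrence argument from string compression (e.g. Kociumaka et al. 2023).

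**Lemma 3.1** *For all $\boldsymbol u\in\mathbb R^n$ and $L\le n$, there is an $L$-grouping with*

$$\mathcal E(\mathcal G;\boldsymbol s)\le\|\boldsymbol s-\boldsymbol u\|^2\quad\text{and}\quad|\mathcal G|\le p_{\boldsymbol u}(3L)+5L\le 8Lz(\boldsymbol u).$$

*Proof* Consider a bin whose first index $i$ satisfies $i+2L-2\le n$. Let $i'$ be the start of the leftmost occurrence of $(u_i,\dots,u_{i+2L-2})$. For $0\le r<L$, give the index $i+r$ the label $i'+r$. Group the indices by label, and let the remaining indices, at most $2L$ of them, form singletons.

Labels within a bin are distinct, and $S_{i+r}\boldsymbol u=S_{i'+r}\boldsymbol u$. We thus have an $L$-grouping with $\mathcal E(\mathcal G;\boldsymbol u)=0$, which gives the first inequality.

For all but at most $3L$ labels $j$, the interval $[j-L,j+2L-1]$ lies in $[1,n]$. The stretch on this interval contains a leftmost occurrence, so it is itself a leftmost occurrence. Different such labels therefore give different stretches of length $3L$. Hence $|\mathcal G|\le p_{\boldsymbol u}(3L)+5L$.

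Finally, a leftmost occurrence contains the last position of some phrase. Otherwise it would lie inside a copied phrase and occur earlier. This gives $p_{\boldsymbol u}(3L)\le3Lz(\boldsymbol u)$. □

### 3.2 Obtaining reconstructions from doubly stochastic weights

Let $C=(c_{ab})$ be a doubly stochastic $n\times n$ matrix. Replacing each window by its weighted mean and applying (1) gives the smoother

$$A(C)=\frac1L\sum_aS_a^TB_a,\qquad B_a=\sum_bc_{ab}S_b .$$

Its sensitivity to noise is controlled by the convex quadratic function

$$V(C)=\sum_a\sum_{\text{bins }J}\Big(\sum_{b\in J}c_{ab}\Big)^2 .$$

**Lemma 3.2** *The matrix $A=A(C)$ satisfies $\|A\|\le1$ and*

$$\|A\boldsymbol f-\boldsymbol f\|^2\le\frac1L\sum_{a,b}c_{ab}\|S_a\boldsymbol f-S_b\boldsymbol f\|^2\quad\text{for all }\boldsymbol f\in\mathbb R^n. \tag{3}$$

*If $S_b'$ are the window operators of any length $L'\le L$, then*

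$$\sum_b\|S_b'A\|^2\le12V(C). \tag{4}$$

*Proof* The matrix $A$ is doubly stochastic, so $\|A\|\le1$. Each coordinate of $A\boldsymbol f-\boldsymbol f=L^{-1}\sum_aS_a^T(B_a\boldsymbol f-S_a\boldsymbol f)$ is an average of $L$ terms. Applying Jensen's inequality to this average and then to the weights gives (3).

The starting points of the windows containing a given index meet at most three bins. Hence $\sum_J\max_{b\in J}\|S_b\boldsymbol f\|^2\le3\|\boldsymbol f\|^2$. By the Cauchy–Schwarz inequality,

$$\|B_a\|^2\le3\sum_J\Big(\sum_{b\in J}c_{ab}\Big)^2 .$$

Write $a\sim b$ if the windows of $S_a$ and $S_b'$ intersect. Each $a$ is related to at most $2L$ indices $b$, and conversely. Thus

$$\|S_b'A\|^2\le\Big(\frac1L\sum_{a\sim b}\|B_a\|\Big)^2\le\frac2L\sum_{a\sim b}\|B_a\|^2 .$$

Summing over $b$ gives (4). □

### 3.3 Algorithm for estimating the signal

We use the standard splitting of Gaussian observations (e.g. Nemirovski 2000). Let $\boldsymbol g_1,\dots,\boldsymbol g_q$ be independent standard normal vectors with average $\bar{\boldsymbol g}$, and set

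$$\boldsymbol x^{(i)}=\boldsymbol x+\sigma\sqrt q\,(\boldsymbol g_i-\bar{\boldsymbol g}),\qquad i=1,\dots,q. \tag{5}$$

Computing covariances shows that these are independent $\mathcal N_n(\boldsymbol s,q\sigma^2I)$ vectors.

For window lengths $n\ge L_1>\dots>L_k\ge\log n$, put

$$w_j=\sqrt{\frac{\log n}{L_{j+1}}}\quad(0\le j<k),\qquad w_k=1. \tag{6}$$

**Algorithm 1: Iterated nonlinear SSA**

*Input:* series $\boldsymbol x$, noise level $\sigma$, window lengths $L_1>\dots>L_k$.

1. Split $\boldsymbol x$ into $2k+1$ copies by (5). Set $\tau^2=(2k+1)\sigma^2$, $\lambda_j=\tau^2w_j$ and $A_0=I$.
2. For $j=1,\dots,k$, using windows and bins of length $L_j$:
   - Form the pilot estimates $\boldsymbol y=A_{j-1}\boldsymbol x^{(2j-1)}$ and $\boldsymbol y'=A_{j-1}\boldsymbol x^{(2j)}$.
   - Compute $D_{ab}=L_j^{-1}\langle S_a\boldsymbol y-S_b\boldsymbol y,\;S_a\boldsymbol y'-S_b\boldsymbol y'\rangle$ for all $a,b$.
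   - Find a doubly stochastic $C_j$ that minimizes $\sum_{a,b}c_{ab}D_{ab}+\lambda_jV(C)$ up to an additive error $\lambda_j$.
   - Set $A_j=A(C_j)$.
3. Return $A_k\boldsymbol x^{(2k+1)}$.

The window lengths are selected from the data. We split $\boldsymbol x$ into two copies $\boldsymbol x^+$ and $\boldsymbol x^-$. Algorithm 1 is run on $\boldsymbol x^+$, with noise level $\sqrt2\sigma$, for every decreasing sequence of powers of two in $[\log n,n]$. There are at most $n$ such sequences. **The estimator $\hat{\boldsymbol s}$ is the output closest to $\boldsymbol x^-$.**

*Remark 3.1* For an exact minimizer, the optimality conditions give

$$\sum_{b\in J}c_{ab}=(2\lambda_j)^{-1}\max_{b\in J}(\nu_a+\nu_b'-D_{ab})_+,$$

where $\nu_a$ and $\nu_b'$ are Lagrange multipliers. The weights thus come from a kernel of Epanechnikov type with locally chosen bandwidths.

### 3.4 Error bounds

The following oracle inequality is proved in the Appendix.

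**Theorem 3.1** *For every $\boldsymbol s\in\mathbb R^n$, every $k\ge1$ and all powers of two $n\ge L_1>\dots>L_k\ge\log n$,*

$$\mathbb E\|\hat{\boldsymbol s}-\boldsymbol s\|^2\le K^k\Big[\sigma^2w_0\,n+\sum_{j=1}^k\Psi_{L_j}(\sigma^2w_j)\Big]. \tag{7}$$

Only the classes at the shortest length are charged the full variance $\sigma^2$. A class at any other length is charged the smaller amount $\sigma^2w_j$. This is the gain from iteration.

**Definition 3.3** Let $z\ge1$ and $\Delta\ge0$. The signal $\boldsymbol s$ is *$(z,\Delta)$-repetitive* if for every $L\le n$ it has an $L$-grouping with at most $8zL$ classes and distortion at most $n\Delta$.

By Lemma 3.1, every $\boldsymbol s$ is $(z(\boldsymbol u),\|\boldsymbol s-\boldsymbol u\|^2/n)$-repetitive for every $\boldsymbol u$. The next theorem therefore contains the bound stated in Sect. 1.

**Theorem 3.2** *Let $\boldsymbol s$ be $(z,\Delta)$-repetitive, and suppose that $H=z\log n/n\le1$. Then for every $k\ge1$,*

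$$\frac1n\mathbb E\|\hat{\boldsymbol s}-\boldsymbol s\|^2\le K^k\big(\Delta+\sigma^2H^{\gamma_k}\big),\qquad\gamma_k=\frac{2^k-1}{2^{k+1}-1}. \tag{8}$$

*Consequently,*

$$\frac1n\mathbb E\|\hat{\boldsymbol s}-\boldsymbol s\|^2\le\Big(2+\log\frac1H\Big)^{K}\big(\Delta+\sigma^2\sqrt H\big). \tag{9}$$

*Proof* Put $\beta=1/(2^{k+1}-1)$, so that $\gamma_k=(1-\beta)/2$, and define

$$\rho_j=H^{-1+(2^j-1)\beta},\qquad j=1,\dots,k+1.$$

Then $H^{-1}\ge\rho_1\ge\dots\ge\rho_{k+1}=1$, and

$$\rho_1^{-1/2}=H^{\gamma_k},\qquad H\rho_j\rho_{j+1}^{-1/2}=H^{\gamma_k}\quad(1\le j\le k). \tag{10}$$

The numbers $\rho_j\log n$ lie in $[\log n,n]$. For $j\le k$, round them monotonically to powers of two $L_j$ in this interval, changing each by a factor of at most two. Since

$$\Psi_{L_j}(\sigma^2w_j)\le n\Delta+8\sigma^2zL_jw_j,$$

Eq. (10) shows that each of the $k+1$ terms in (7) is at most $Kn(\Delta+\sigma^2H^{\gamma_k})$. If $L_j=L_{j+1}$, we delete $L_j$, which removes one term and leaves the others unchanged. This proves (8).

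For (9), take $k=\lceil\log_2(2+\log(1/H))\rceil$. Then $H^{\gamma_k}\le2\sqrt H$, and $K^k$ is at most a fixed power of $2+\log(1/H)$. □

## 4 Optimality among polynomial-time methods

In this section $\sigma$ and $0<\alpha<1$ are fixed, and we consider the class

$$\mathcal S_n(\alpha)=\{\boldsymbol s\in[0,1]^n\mid z(\boldsymbol s)\le n^\alpha\}.$$

By Theorem 3.2, the risk of $\hat{\boldsymbol s}$ on this class is at most $n^{-(1-\alpha)/2}$ times a power of $\log n$. We first record the benchmark without computational restrictions. It is an instance of classical model selection (Birgé and Massart 2001).

**Proposition 4.1** *For large $n$, the minimax risk on $\mathcal S_n(\alpha)$ lies between $c_\sigma n^{-(1-\alpha)}$ and $K\sigma^2n^{-(1-\alpha)}\log n$, where $c_\sigma>0$.*

*Proof* Let $z=\lfloor n^\alpha\rfloor$. The class contains all series with $z-2$ arbitrary entries in $[0,1]$ followed by zeros. This gives the lower bound.

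Fixing the lengths and sources of the phrases shows that $\{\boldsymbol u\mid z(\boldsymbol u)\le z\}$ is a union of at most $n^{3z}$ subspaces $U$ of dimension at most $z$. The least squares estimator $\bar{\boldsymbol s}$ over this union satisfies $\|\bar{\boldsymbol s}-\boldsymbol s\|\le2\sigma\max_U\|\Pi_U\boldsymbol\xi\|$, where $\Pi_U$ projects onto $U+\mathbb R\boldsymbol s$. Since $\mathbb E\exp(\|\Pi_U\boldsymbol\xi\|^2/4)\le2^{(z+1)/2}$, Jensen's inequality gives $\mathbb E\max_U\|\Pi_U\boldsymbol\xi\|^2\le Kz\log n$. □

We now recall the *planted clique problem* of order $d\ge2$. Under the null hypothesis, each $d$-subset of $N$ vertices is an edge independently with probability $1/2$. Under the alternative, a uniformly random vertex set of a given size is chosen, and all its $d$-subsets are made edges.

**Assumption 4.1** (order $d$) If the clique size is $O(N^{1/2-\eta})$ for some $\eta>0$, no randomized polynomial-time test has both error probabilities tending to zero along an infinite sequence of $N$.

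For $d=2$ this is the usual planted clique conjecture (see Alon et al. 1998; Berthet and Rigollet 2013). For $d\ge3$ it is the hypergraph version (Zhang and Xia 2018; Luo and Zhang 2020). As is customary for Gaussian problems, algorithms may compute with real numbers and sample from explicit densities. Ma and Wu (2015) discuss the discretization of this model.

The following reduction does not itself use Assumption 4.1. It is proved in the Appendix.

**Theorem 4.1** *Let $d\ge2$, $1/d\le\alpha<1$ and $0<\varepsilon<1/2$. Suppose that a randomized polynomial-time estimator $\tilde{\boldsymbol s}$ satisfies*

$$\sup_{\boldsymbol s\in\mathcal S_n(\alpha)}\frac1n\mathbb E\|\tilde{\boldsymbol s}-\boldsymbol s\|^2\le n^{-(1-\alpha)/2-\varepsilon} \tag{11}$$

*for all large $n$. Then the planted clique problem of order $d$, with $dm$ vertices and clique size $d\lfloor m^{(1-\varepsilon)/2}\rfloor$, has a randomized polynomial-time test whose error probabilities tend to zero as $m\to\infty$.*

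Combining Theorem 3.2, Proposition 4.1 and Theorem 4.1 gives the square-root law.

**Corollary 4.1** *Suppose that Assumption 4.1 holds for some $d\ge1/\alpha$. Then the best exponent of the risk on $\mathcal S_n(\alpha)$ is $1-\alpha$ among all estimators and $(1-\alpha)/2$ among polynomial-time estimators. The estimator $\hat{\boldsymbol s}$ attains the latter exponent without knowing $\alpha$. For $\alpha\ge1/2$, the conjecture for ordinary graphs suffices.*

## 5 Applications

### 5.1 Periodic and other deterministic signals

The same estimator is used in all the following cases. We write $\tilde O$ for a bound that holds up to a constant times a power of $\log n$, with $\sigma$, $B$, $a$ and $b$ fixed.

**Corollary 5.1** *Let $a\ge1$, $b\ge0$ and $B\ge1$.*

1. *Suppose that $s_t=f(t+\phi_t)$, where $f$ is any function on $\mathbb Z$ with period $P$ and the integer phase $\phi_t$ changes at most $M$ times. If $(P+M)\log n\le n$, the risk is $\tilde O(\sqrt{(P+M)/n})$.*
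2. *If $p_{\boldsymbol s}(L)\le BL^a$ for all $L$, the risk is $\tilde O(n^{-1/(2a)})$.*
3. *Suppose that for all $L$ and $0<\delta\le1$, the stretches of length $2L-1$ can be approximated within $\delta$ in every coordinate by at most $B\delta^{-b}L^{a-1}$ vectors. Then the risk is $\tilde O(n^{-2/(4a+b)})$.*

*Proof* In the first case $p_{\boldsymbol s}(L)\le P+ML$, so $\boldsymbol s$ is $(P+M,0)$-repetitive by Lemma 3.1. In the second case, the lemma gives $O(\min\{n,L^a\})=O(n^{1-1/a}L)$ classes.

In the third case, label each index by the vector approximating the stretch that starts at its bin, together with its position in the bin. Treat the last bins as in Lemma 3.1. The distortion is at most $n\delta^2$, and the number of classes is

$$O(\min\{n,\delta^{-b}L^a\})=O(n^{1-1/a}\delta^{-b/a}L).$$

Take $\delta=n^{-1/(4a+b)}$. In all three cases the claim follows from (9). □

The first case is a discrete model of the irregular cycle lengths studied by Pulkkinen (2016). The third includes Lipschitz quasiperiodic signals, for which $a=1$ and $b$ is the number of frequencies.

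The second case includes the Rudin–Shapiro sequence, with $a=1$. Its Fourier sums are $O(\sqrt n)$, so $r$ linear SSA components capture only a fraction $O(r/L)$ of the energy of its trajectory matrix. Yet its risk here is $\tilde O(n^{-1/2})$. We do not claim that the rates in Corollary 5.1 are optimal on these smaller classes.

### 5.2 Stationary signals

A stationary process has *zero entropy* if $(q(s_t))_t$ has entropy rate zero for every measurable function $q$ with finitely many values. The connection between this property and perfect filtering goes back to Furstenberg (1967). The next result shows that nonlinear SSA reaches the whole of this class.

**Theorem 5.1** *Let $(s_t)$ be stationary and independent of the noise, with $\mathbb Es_1^2<\infty$. The following are equivalent.*

1. *The process has zero entropy.*
2. *For every $\sigma$, the risk of $\hat{\boldsymbol s}$ tends to zero.*
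3. *For every $\sigma$, some estimator, possibly depending on the law of the process, has risk tending to zero.*

*Proof* Assume the first statement, and fix $\delta>0$ and $\rho\ge1$. Choose a finite-valued $q$ with $\mathbb E(s_1-q(s_1))^2\le\delta$. Take $0<\epsilon\le1/(12\rho)$ with $4\epsilon\max q^2\le\delta$, and then $\ell$ such that the quantized block of length $\ell$ has entropy at most $\epsilon^2\ell$.

Call a block typical if its probability is at least $e^{-\epsilon\ell}$. There are at most $e^{\epsilon\ell}$ typical blocks. By Markov's inequality, their total probability is at least $1-\epsilon$.

Cut the quantized signal into blocks of length $\ell$, and replace each atypical block by a fixed typical one. The resulting series $\boldsymbol u$ satisfies $\mathbb E\|\boldsymbol s-\boldsymbol u\|^2\le4\delta n$. For a power of two $L\in[\rho\log n,2\rho\log n]$,

$$p_{\boldsymbol u}(3L)\le\ell e^{\epsilon(3L+2\ell)}=O(\sqrt n).$$

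Apply Lemma 3.1 and Theorem 3.1 with $k=1$, conditionally on $\boldsymbol s$. The upper limit of the risk is at most $K(4\delta+\sigma^2\rho^{-1/2})$. This proves the second statement, which clearly implies the third.

Assume the third statement. Let $q$ quantize into finitely many intervals whose endpoints are not atoms of $s_1$. Quantizing the estimator recovers $q(s_t)$ with average error probability tending to zero. The mutual information between $\boldsymbol s$ and $\boldsymbol x$ is at most $n\mathbb Es_1^2/(2\sigma^2)$. By Fano's inequality, the entropy rate of $(q(s_t))$ is at most $\mathbb Es_1^2/(2\sigma^2)$ for every $\sigma$, and hence zero. A refining sequence of such quantizers generates the Borel sets, which gives the first statement. □

### 5.3 Complexity analysis

In one pass, the pilot estimates and the numbers $D_{ab}$ cost $O(n^3)$ operations. The weights solve a convex quadratic program in $n^2$ variables. The ellipsoid method reaches the required accuracy in time polynomial in $n$ and $\log(2+\max|D_{ab}|/\lambda_j)$ (Grötschel et al. 1988). There are at most $n$ runs, each with at most $\log_2n$ passes, so the total cost is polynomial. The runs used to prove (9) have only $O(\log\log n)$ passes.

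### 5.4 Comparison to other methods

The estimator and the reduction use several known ideas.

- Averaging similar windows is the principle of nonlocal means (Buades et al. 2005), whose rates on piecewise smooth images were studied by Arias-Castro et al. (2012). Matching windows on a pilot estimate is used by Dabov et al. (2007).
- Doubly stochastic weights appear in Zass and Shashua (2006) and Milanfar (2013). Landa et al. (2021) showed that they compensate for unequal noise levels. Here they also prevent a few poorly estimated windows from contaminating many others.
- Signals satisfying unknown linear recurrences can be denoised efficiently at nearly parametric rates (Harchaoui et al. 2018). Under Assumption 4.1, Corollary 4.1 rules out such a result when recurrences are replaced by copying.
- A related gap in Gaussian clustering was proved for low-degree polynomials by Even et al. (2024). Our conversion of edges into Gaussian variables follows Ma and Wu (2015) and Brennan et al. (2018).

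The new ingredients are the recursion over window lengths behind (7), and the embedding of one planted clique among many simulated ones. Together they make the upper and lower exponents agree.

## 6 Conclusions and discussion

An iterated form of nonlinear SSA was shown to reconstruct every compressible series with an error of the order of the square root of its compression ratio, up to logarithmic factors. The ratio itself is statistically attainable. Under planted clique conjectures, the exponent $1/2$ is the exact limit of efficient computation.

The lower bound is conditional, and the upper bound assumes white Gaussian noise of known variance. The results concern Algorithm 1 and make no claim about the original ridge projection. The constants have not been optimized, and no numerical performance is claimed. Extensions to unknown or non-Gaussian noise remain open, as do the best efficient rates on the classes of Corollary 5.1.

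## Appendix

This appendix contains the proofs of Theorems 3.1 and 4.1. We use the inequality

$$\mathbb E\max_iX_i\le t^{-1}\log\sum_i\mathbb Ee^{tX_i},\qquad t>0, \tag{12}$$

which requires no independence. With $t=1/4$, it gives

$$\mathbb E\max_ig_i^2\le10\log n \tag{13}$$

for any family of at most $n^2$ standard normal variables.

**Lemma 7.1** *Let $L\ge\log n$, and let $\boldsymbol\xi,\boldsymbol\xi'$ be independent standard normal vectors in $\mathbb R^n$. For at most $n^2$ indices $i$, fix $\boldsymbol v_i\in\mathbb R^L$ and $M_i\in\mathbb R^{L\times n}$. There is a random variable $Z\ge0$ with $\mathbb EZ\le17$ such that, for all $i$,*

$$\big|\langle\boldsymbol v_i+M_i\boldsymbol\xi,\boldsymbol v_i+M_i\boldsymbol\xi'\rangle-\|\boldsymbol v_i\|^2\big|\le\tfrac12\|\boldsymbol v_i\|^2+Z\|M_i\|^2\sqrt{L\log n}.$$

*Proof* The linear term equals $\sqrt2\|M_i^T\boldsymbol v_i\|g_i$ with $g_i$ standard normal. Its absolute value is at most $\frac12\|\boldsymbol v_i\|^2+\|M_i\|^2g_i^2$.

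Write the bilinear term as $\|M_i\|^2W_i$. By the singular value decomposition, $W_i$ has the law of $\sum_{r\le L}\theta_r\zeta_r\zeta_r'$, where $0\le\theta_r\le1$ and the $\zeta_r,\zeta_r'$ are independent standard normal variables. For $|t|\le1/2$,

$$\mathbb Ee^{tW_i}=\prod_r(1-t^2\theta_r^2)^{-1/2}\le e^{Lt^2}.$$

Inequality (12) with $t=\frac12\sqrt{\log n/L}$ gives $\mathbb E\max_i|W_i|\le7\sqrt{L\log n}$. Set $Z=(\max_ig_i^2+\max_i|W_i|)/\sqrt{L\log n}$ and use (13). □

*Proof (Theorem 3.1)* We first analyze Algorithm 1 with fixed window lengths. Put $V_0=n$, $V_j=V(C_j)$ and

$$\Phi_j=\|A_j\boldsymbol s-\boldsymbol s\|^2+\lambda_jV_j .$$

Consider pass $j$, and condition on the earlier passes. The matrix $A_{j-1}$ is then fixed, and the two copies used in this pass are independent of it. With windows of length $L=L_j$, define

$$\boldsymbol m=A_{j-1}\boldsymbol s,\qquad P_a=S_aA_{j-1},\qquad d_{ab}=L^{-1}\|S_a\boldsymbol m-S_b\boldsymbol m\|^2 .$$

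Apply Lemma 7.1 to the vectors $S_a\boldsymbol m-S_b\boldsymbol m$ and the matrices $\tau(P_a-P_b)$. By (6), it gives

$$|D_{ab}-d_{ab}|\le\tfrac12d_{ab}+2Z\lambda_{j-1}\big(\|P_a\|^2+\|P_b\|^2\big),$$

where $Z$ has conditional mean at most 17. We have $\sum_a\|P_a\|^2\le12V_{j-1}$, by (4) if $j>1$ and directly if $j=1$. Therefore every doubly stochastic $C$ satisfies

$$\Big|\sum_{a,b}c_{ab}D_{ab}-\sum_{a,b}c_{ab}d_{ab}\Big|\le\frac12\sum_{a,b}c_{ab}d_{ab}+48Z\lambda_{j-1}V_{j-1}. \tag{14}$$

Let $\mathcal G$ attain $\Psi_L(\sigma^2w_j)$. Define $c^*_{ab}=1/|G|$ if $a$ and $b$ belong to the same class $G$, and $c^*_{ab}=0$ otherwise. This matrix is doubly stochastic. Since each class meets each bin at most once, $V(C^*)=|\mathcal G|$. Moreover,

$$\sum_{a,b}c^*_{ab}d_{ab}=2\mathcal E(\mathcal G;\boldsymbol m)\le4\mathcal E(\mathcal G;\boldsymbol s)+4\|\boldsymbol m-\boldsymbol s\|^2 .$$

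Let $T=\sum_{a,b}(C_j)_{ab}d_{ab}$. Compare the objective values of $C_j$ and $C^*$, and apply (14) to both. The optimization error is at most $\lambda_j\le\lambda_j|\mathcal G|$, so

$$\tfrac12T+\lambda_jV_j\le6\mathcal E(\mathcal G;\boldsymbol s)+6\|\boldsymbol m-\boldsymbol s\|^2+2\lambda_j|\mathcal G|+96Z\lambda_{j-1}V_{j-1}. \tag{15}$$

By (3) and $\|A_j-I\|\le2$,

$$\|A_j\boldsymbol s-\boldsymbol s\|^2\le2\|A_j\boldsymbol m-\boldsymbol m\|^2+8\|\boldsymbol m-\boldsymbol s\|^2\le2T+8\|\boldsymbol m-\boldsymbol s\|^2 .$$

Together with (15), this yields

$$\Phi_j\le24\mathcal E(\mathcal G;\boldsymbol s)+8\lambda_j|\mathcal G|+32\|\boldsymbol m-\boldsymbol s\|^2+384Z\lambda_{j-1}V_{j-1}.$$

Taking expectations, we obtain

$$\mathbb E\Phi_j\le K\,\mathbb E\Phi_{j-1}+24(2k+1)\Psi_{L_j}(\sigma^2w_j),\qquad\Phi_0=(2k+1)\sigma^2w_0n. \tag{16}$$

The last copy is independent of $A_k$. By (4) with $L'=1$, the squared Frobenius norm of $A_k$ is at most $12V_k$. Since $\lambda_k=\tau^2$,

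$$\mathbb E\|A_k\boldsymbol x^{(2k+1)}-\boldsymbol s\|^2\le12\,\mathbb E\Phi_k .$$

Iterating (16) proves (7) for Algorithm 1. Replacing $\sigma^2$ by $2\sigma^2$ at most doubles the bound.

It remains to treat the selection step. Condition on all the candidates, which are independent of $\boldsymbol x^-=\boldsymbol s+\sqrt2\sigma\boldsymbol\xi^-$, and fix one candidate $\boldsymbol f$. Let $\Gamma$ be the maximum of $|\langle\boldsymbol\xi^-,\boldsymbol f'-\boldsymbol f\rangle|/\|\boldsymbol f'-\boldsymbol f\|$ over the candidates $\boldsymbol f'\ne\boldsymbol f$, or zero if there are none. By the definition of $\hat{\boldsymbol s}$,

$$\begin{aligned}\|\hat{\boldsymbol s}-\boldsymbol s\|^2&\le\|\boldsymbol f-\boldsymbol s\|^2+2\sqrt2\sigma\Gamma\|\hat{\boldsymbol s}-\boldsymbol f\|\\&\le\tfrac32\|\boldsymbol f-\boldsymbol s\|^2+\tfrac12\|\hat{\boldsymbol s}-\boldsymbol s\|^2+8\sigma^2\Gamma^2 .\end{aligned}$$

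By (13), it follows that $\mathbb E\|\hat{\boldsymbol s}-\boldsymbol s\|^2\le3\mathbb E\|\boldsymbol f-\boldsymbol s\|^2+160\sigma^2\log n$. The last term is absorbed in (7), because $w_0n\ge\sqrt{n\log n}\ge\log n$. □

For Theorem 4.1 we need a version of the transformation of Ma and Wu (2015).

**Lemma 7.2** *Let $\mu=1/\log m$ with $m$ large. There is a randomized map from $\{0,1\}$ to $\mathbb R$ that sends a fair bit exactly to $\mathcal N(0,1)$. It sends the bit 1 to a law within total variation distance $\exp(-c\log^2m)$ of $\mathcal N(\mu,1)$, where $c>0$ is absolute.*

*Proof* Let $\varphi_0$ and $\varphi_\mu$ be the two normal densities, and let $\psi$ be $\varphi_\mu$ conditioned on $\{\varphi_\mu\le\frac32\varphi_0\}$. The discarded probability is

$$\mathbb P\big(g>\mu^{-1}\log\tfrac32-\tfrac\mu2\big)\le\exp(-c\log^2m),\qquad g\sim\mathcal N(0,1).$$

In particular, $\psi\le2\varphi_0$ for large $m$. Map 1 to a sample from $\psi$, and 0 to a sample from $2\varphi_0-\psi$. Both can be drawn by rejection sampling with acceptance probability at least $1/2$. □

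*Proof (Theorem 4.1)* All limits are taken as $m\to\infty$. Set

$$\kappa=\lfloor m^{(1-\varepsilon)/2}\rfloor,\quad L=m^{d-1},\quad R=2\lceil L^{\alpha/(1-\alpha)}\rceil,\quad Q=\Big\lfloor\frac R{2d\kappa}\Big\rfloor,\quad n=\lceil(6R)^{1/\alpha}\rceil .$$

Since $\alpha\ge1/d$, we have $R\ge2m$ and $Q\asymp R/\kappa$. Also $RL\le n=O(RL)$ and $6R\le n^\alpha=O(R)$. In particular, $n$ is polynomial in $m$.

*Step 1: a Gaussian array.* Divide the $dm$ vertices into $d$ parts of size $m$. Arrange the indicators of the edges with one vertex in each part as an $m\times L$ array. Rows are indexed by the first part, and columns lexicographically by the others.

Apply Lemma 7.2 to each entry to obtain an array $Y$. Put $Y^\pm=\sigma(Y\pm W)/\sqrt2$, where $W$ is an independent standard normal array. Under the null hypothesis, $Y^+$ and $Y^-$ are independent arrays of $\mathcal N(0,\sigma^2)$ noise.

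Under the alternative, let $T_1,\dots,T_d$ be the intersections of the clique with the parts, and define

$$\boldsymbol v_1=\theta\,\boldsymbol 1_{T_2}\otimes\dots\otimes\boldsymbol 1_{T_d}\in\mathbb R^L,\qquad\theta=\sigma\mu/\sqrt2 .$$

For large $m$ we have $\theta\le1$. Up to a total variation error $m^d\exp(-c\log^2m)=o(1)$, the arrays $Y^\pm$ have mean $\boldsymbol v_1$ in the rows $T_1$, mean zero elsewhere, and independent $\mathcal N(0,\sigma^2)$ noises. We may therefore assume that they have exactly this law.

*Step 2: a time series.* Start from the $m$ rows of $Y^+$. For $j=2,\dots,Q$, simulate an independent uniform set of $d\kappa$ vertices. Let $T_1^j,\dots,T_d^j$ be its parts, and define $\boldsymbol v_j$ as above. Append $|T_1^j|$ rows, each equal to $\boldsymbol v_j$ plus fresh $\mathcal N_L(\boldsymbol 0,\sigma^2I)$ noise.

There are now at most $m+Qd\kappa\le R$ rows. Add rows of pure noise until there are $R$. Permute all rows uniformly at random, concatenate them, and append $n-RL$ entries of pure noise. The result $\boldsymbol x$ follows model (2) with a random signal $\boldsymbol s\in\{0,\theta\}^n$.

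*Step 3: the signal is compressible.* A run of zeros needs at most two phrases. For any vector $\boldsymbol v$ and set $T$, the vector $\boldsymbol 1_T\otimes\boldsymbol v$ consists of $|T|$ copies of $\boldsymbol v$ and at most $|T|+1$ runs of zeros. Hence

$$z(\boldsymbol 1_T\otimes\boldsymbol v)\le z(\boldsymbol v)+3|T|+2 .$$

By induction, $z(\boldsymbol v_j)\le5d\kappa$. Parse the first occurrence of each $\boldsymbol v_j$ in this way. Every other row needs at most two phrases, and so does the final padding. Thus

$$z(\boldsymbol s)\le5Qd\kappa+2R+2\le6R\le n^\alpha,$$

and $\boldsymbol s\in\mathcal S_n(\alpha)$.

*Step 4: the unknown clique is estimated well.* Apply $\tilde{\boldsymbol s}$ to $\boldsymbol x$, and assume the alternative. Let $e_j$ be the total squared error on the rows belonging to the $j$th clique, the first being the unknown one.

The $Q$ pairs consisting of $\boldsymbol v_j$ and its number of rows are independent and identically distributed. Given these pairs, the rows are placed uniformly at random. The law of $\boldsymbol x$ given the vectors and their placements does not depend on how the cliques are numbered. Hence the $e_j$ have a common mean. By (11),

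$$\mathbb Ee_1\le Q^{-1}n^{(1+\alpha)/2-\varepsilon}=O\big(\kappa L^{1/2-\varepsilon}\big), \tag{17}$$

where we used $n^{(1+\alpha)/2}=O(R\sqrt L)$ and $n\ge L$.

By Chebyshev's inequality, all the sets $T_i$ have at least $\kappa/2$ elements with probability $1-o(1)$. On this event,

$$|T_1|\,\|\boldsymbol v_1\|^2\ge\theta^2(\kappa/2)^d\asymp\frac{\kappa L^{1/2-\varepsilon/2}}{\log^2m}.$$

This is of larger order than (17). By Markov's inequality, $e_1\le|T_1|\,\|\boldsymbol v_1\|^2/4$ with probability $1-o(1)$. Some row $i\in T_1$ then has an estimate $\tilde{\boldsymbol r}_i$ with $\|\tilde{\boldsymbol r}_i-\boldsymbol v_1\|\le\|\boldsymbol v_1\|/2$. For this row,

$$\frac{\langle\tilde{\boldsymbol r}_i,\boldsymbol v_1\rangle}{\|\tilde{\boldsymbol r}_i\|}\ge\frac{\|\boldsymbol v_1\|}3\ge\frac\theta3\sqrt{\frac\kappa2}. \tag{18}$$

*Step 5: the test.* Undo the permutation, and let $\tilde{\boldsymbol r}_1,\dots,\tilde{\boldsymbol r}_m$ be the estimates of the rows of $Y^+$. Declare that a clique is present if, for some $i$ with $\tilde{\boldsymbol r}_i\ne\boldsymbol 0$,

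$$\frac{\langle\tilde{\boldsymbol r}_i,Y_i^-\rangle}{\|\tilde{\boldsymbol r}_i\|}>\sigma\log m,$$

where $Y_i^-$ is the $i$th row of $Y^-$.

Under either hypothesis, the noise in $Y^-$ is independent of the estimates. Its contribution to each of these statistics is therefore $\mathcal N(0,\sigma^2)$. With probability $1-o(1)$, all these contributions are smaller than $\sigma\log m$ in absolute value. The error probability under the null hypothesis thus tends to zero.

Under the alternative, the right side of (18) exceeds $2\sigma\log m$ for large $m$, so the error probability again tends to zero. Every step takes polynomial time. □
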